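# A short proof that risk-averse submodular maximization is inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maehara showed that the conditional value-at-risk of a stochastic monotone submodular utility is hard to approximate under a cardinality constraint. His proof uses logarithmic inapproximability theorems for Set Cover. We give a short proof that uses only the NP-completeness of Vertex Cover. It also gives more: unless P = NP, no polynomial time algorithm achieves a positive multiplicative factor at any fixed confidence level $\alpha\in(0,1]$.

*Keywords:* conditional value-at-risk, submodular function, vertex cover, inapproximability

## 1. Introduction

Let $V$ be a finite set. A function $g:2^V\to\mathbb R$ is *monotone* if adding elements never decreases it, and *submodular* if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y\subseteq V$. It is *modular* if equality always holds. A *stochastic submodular utility* assigns a monotone submodular function $f(\cdot,\omega)$ to each scenario $\omega$ of a probability space $\Omega$.

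A risk-averse decision maker may judge $X$ by its average utility over the worst $1-\alpha$ fraction of outcomes. This is the *conditional value-at-risk* (CVaR) at confidence level $\alpha$. Maehara [1, Proposition 3.1] proved that maximizing it subject to $|X|\le k$ admits

- **(a)** no polynomial time multiplicative approximation for any $\alpha$ above some constant $\bar\alpha$, unless $\mathrm P=\mathrm{NP}$;
- **(b)** no polynomial time multiplicative approximation for any $\alpha>1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$;
- **(c)** no polynomial time $\beta$-approximation when $\alpha,\beta>0$ and $(1-\alpha)(1-\beta)\le 1/e$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

His proof applies a supposed approximation algorithm to a shrinking instance of Dominating Set and bounds the number of rounds. It then invokes the theorems of Raz and Safra [2] and Feige [3], which rest on probabilistically checkable proofs (PCPs).

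These theorems are not needed. If scenarios of utility zero almost fill the worst $1-\alpha$ fraction, then a single further failure makes the CVaR zero.

**Example 1.1.** *Let $V$ be the vertex set of a triangle and let $\alpha=1/2$. Take five equally likely scenarios: the three edges and two copies of the empty set. The utility of $X$ is the size of its intersection with the scenario. One vertex has utilities $0,0,0,1,1$, so its CVaR is $0$. Two vertices have utilities $0,0,1,1,2$, so their CVaR is $1/5$. Thus the CVaR is positive exactly for the vertex covers.*

### Contributions

- We show directly from the definition that a nonnegative integer-valued utility has positive CVaR exactly when it is positive with probability greater than $\alpha$, for $\alpha\in(0,1)$ (Section 2).
- We extend Example 1.1 to all graphs and all fixed $\alpha\in(0,1]$. This proves (a), (b) and (c) together, assuming only $\mathrm P\ne\mathrm{NP}$ (Section 3).

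The reduction combines the covering argument of Krause et al. [4] with the dummy scenarios of Kasperski and Zieliński [5] and Jackiewicz et al. [6]. Section 4 describes what is taken from each.

## 2. Conditional value-at-risk

We only need finite probability spaces. For $\alpha\in(0,1)$ we use the definition in [1], which is the Rockafellar–Uryasev formula [7] written for utilities:

$$
\mathrm{CVaR}_\alpha(X)=\max_{t\in\mathbb R}F_\alpha(X,t),\qquad
F_\alpha(X,t)=\frac{\mathbf E[\min\{f(X,\omega),t\}]-\alpha t}{1-\alpha}. \tag{1}
$$

As in [1], the limiting case is $\mathrm{CVaR}_1(X)=\min_{\omega}f(X,\omega)$.

**Proposition 2.1.** *Let $\alpha\in(0,1)$, let $f$ take nonnegative integer values, and put $p=\mathbf P\{f(X,\omega)>0\}$. Then $\mathrm{CVaR}_\alpha(X)>0$ if and only if $p>\alpha$.*

*Proof.* For $t\le0$ we have $F_\alpha(X,t)=t\le 0$. For $t>0$ we have $\mathbf E[\min\{f(X,\omega),t\}]\le pt$, so $F_\alpha(X,t)\le (p-\alpha)t/(1-\alpha)$, with equality at $t=1$. Hence $F_\alpha(X,\cdot)$ takes a positive value if and only if $p>\alpha$. $\square$

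## 3. Hardness of CVaR maximization

For fixed $\alpha$, the problem is as follows: given $f$ and $k$,

$$
\text{maximize }\ \mathrm{CVaR}_\alpha(X)\quad\text{subject to }\ X\subseteq V,\ |X|\le k. \tag{2}
$$

A *multiplicative approximation algorithm* returns a feasible set whose value is at least $\beta$ times the optimum. We allow the factor $\beta>0$ to depend arbitrarily on the instance.

**Proposition 3.1.** *Fix any real $\alpha\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, problem (2) has no polynomial time multiplicative approximation algorithm. This holds even for explicitly listed, equally likely scenarios with modular utilities.*

Statements (a), (b) and (c) are special cases, because $\mathrm P=\mathrm{NP}$ implies $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. We reduce from the following problem.

**Problem 3.2 (Vertex Cover).** *Given a graph $G=(V,E)$ with $m\ge1$ edges and an integer $k\ge0$, decide whether some set of at most $k$ vertices meets every edge.*

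**Theorem 3.3 (Karp [8]).** *Vertex Cover is NP-complete.*

*Proof of Proposition 3.1.* Let $(G,k)$ be an instance of Vertex Cover. For an integer $N\ge m$, let $I_N$ be the instance of (2) with budget $k$ and $N$ equally likely scenarios: the $m$ edges and $N-m$ copies of the empty set. Its utility is

$$
f(X,\omega)=|X\cap\omega|,
$$

which is monotone and modular in $X$. Fix an integer constant $c\ge1/\alpha$. We claim:

$(*)$ *For some $N\in\{m,\dots,cm\}$, the sets of positive CVaR in $I_N$ are exactly the vertex covers of $G$.*

If $\alpha=1$, take $N=m$. Otherwise, let $N$ be the largest integer with $\alpha N<m$. Then $m\le N<cm$, and $\alpha(N+1)\ge m$ gives

$$
m-1<\alpha N<m. \tag{3}
$$

By Proposition 2.1, $X$ has positive CVaR if and only if it meets more than $\alpha N$ edges. By (3), this means that it meets all $m$ edges. This proves $(*)$.

Now run a supposed polynomial time multiplicative approximation algorithm on each of $I_m,\dots,I_{cm}$. Accept if one of the returned sets is a vertex cover. Every returned set has size at most $k$, so acceptance is always correct. Conversely, if $G$ has a vertex cover of size at most $k$, then the instance given by $(*)$ has positive optimum. The set returned for that instance has positive CVaR, and so it is a vertex cover. We have decided Vertex Cover in polynomial time, and Theorem 3.3 gives $\mathrm P=\mathrm{NP}$. $\square$

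**Remark 3.4.** We try several values of $N$ only so that $\alpha$ need not be computable. For rational $\alpha<1$, the single instance with $N=\lceil m/\alpha\rceil-1$ suffices.

**Remark 3.5.** The same argument works for the instances used in [1]. There $V=\Omega$ is the vertex set of a graph, with the uniform distribution, and $f(X,\omega)$ is $1$ if $\omega$ is in $X$ or adjacent to $X$, and $0$ otherwise.

Given a graph $H$ with $m$ vertices, add $N-m$ isolated vertices. For the value of $N$ chosen above, $X$ has positive CVaR exactly when it dominates at least $m$ vertices. Every dominating set of $H$ does so. Conversely, if such an $X$ contains $j$ added vertices, it leaves at most $j$ vertices of $H$ undominated. Replacing the former by the latter gives a dominating set of $H$ of size at most $|X|$. Trying all $N$ and making this replacement therefore decides whether $H$ has a dominating set of size at most $k$, which is NP-complete [9].

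**Remark 3.6.** Like (a)–(c), Proposition 3.1 concerns multiplicative error. For fixed $\alpha<1$, the optimum of the instance in $(*)$ is $O(1/m)$, whereas the argument in [1] works with instances of optimum $1$. Our reduction makes no claim about algorithms that are allowed a constant additive error.

## 4. Related work

Krause, McMahan, Guestrin and Gupta [4] proved that maximizing the minimum of several monotone submodular functions admits no multiplicative approximation unless $\mathrm P=\mathrm{NP}$. They reduce from Hitting Set and use the gap between zero and positive values. This is the case $\alpha=1$, and our use of that gap is theirs.

Kasperski and Zieliński [5, Theorem 2] reduced min-max scheduling to CVaR minimization at any fixed level by adding a dummy scenario of very high cost. Jackiewicz, Kasperski and Zieliński [6, Theorem 2] used repeated copies of such a scenario to keep the distribution uniform. After a change of conventions, their number of scenarios is the $N$ of Remark 3.4. In both reductions the dummy scenarios add a large constant to the CVaR, and the conclusion is NP-hardness of exact minimization. Our observation is that for utilities this constant can be zero, so the gap of [4] survives at every confidence level.

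We know of no earlier proof of (a)–(c) other than Maehara's. His iteration could be avoided by quoting Feige's gap theorem for maximum coverage [3], but that route would still depend on PCPs. The proof above needs no prior hardness of approximation result, no iteration count, and no relation between CVaR and value-at-risk.

Later algorithms work around the hardness in several ways. Ohsaka and Yoshida [10] and Wilder [11] optimize over portfolios of sets. Zhou and Tokekar [12] allow an additive term in the guarantee. Wu and Küçükyavuz [13] give an exact method without a polynomial time bound.
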